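# A Stein Phenomenon for the Weights of the Area Under the Risk Coverage Curve (AURC) and Sharp Limits of Uniform Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The population AURC of a selective classifier is a risk reweighted by a function of the confidence rank. Zhou et al. (2025a) estimate the weights by harmonic numbers, with average mean squared error (MSE) of order $\ln(n)/n$. We determine how far their estimators can be improved without doing worse on any distribution. The plug-in AURC estimator cannot be improved at all: it is admissible for every sample size. Its weights are inadmissible for every $n\ge2$, and the available gain is unbounded. Among weight estimators that are never worse than the harmonic ones, the smallest MSE at a prescribed score distribution is $n^{-1}\exp(-(1+o(1))\sqrt{e\ln n})$. With no prescribed distribution, a single such estimator asymptotically divides the MSE by at least $2\beta+1$ on every power tail of second-order exponent $\beta$, and this factor is optimal. For example, the factor is three for a Lipschitz score density that is positive at full confidence.

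## 1. Introduction

A selective classifier abstains when its confidence score function (CSF) is low, and the AURC summarizes its performance over all thresholds. Zhou et al. (2025a) showed that the population AURC is the expected loss with weight $-\ln(1-G)$, where $G$ is the distribution function of the score. The empirical AURC replaces this weight by its mean given the sample rank, which is a difference of harmonic numbers. Their statistical analysis rests on the MSE of these weights. They also observed that a second weight estimator, with larger MSE, can give more accurate AURC estimates in experiments.

This raises two questions. Is there a uniformly better estimator of the AURC? Is there a uniformly better estimator of the weights? No function of the ranks can beat the harmonic weights, since they are conditional means. The numerical scores are also observed, however, and one may have a guess at their distribution, for instance from an earlier training epoch. The difficulty is to use this information at no cost when it is arbitrarily misleading.

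The answer to the first question is no (Prop. 3.1). The answer to the second is yes (Prop. 3.2), and our main results measure the improvement by matching upper and lower bounds (Props. 3.4 and 3.5). The large gains are a Stein phenomenon. The weight of the $k$th most confident example has variance about $1/k$, so the dyadic ranges of ranks contribute equally to the MSE. Although the data are univariate, the problem has effective dimension of order $\ln n$.

## 2. Related Work

**AURC estimation.** The AURC was introduced by Geifman et al. (2019) and studied as a learning objective by Franc et al. (2023). Our starting point is Zhou et al. (2025a, Props. 3.5 and A.4). The same logarithmic weight occurs in the evaluation of treatment rules, where Yadlowsky et al. (2021) prove a central limit theorem. Zhou et al. (2025b) compute related weights from a smoothed score distribution. These works do not address admissibility.

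**Nonparametric admissibility.** The harmonic weights are the Nelson–Aalen estimator evaluated at the observations. The closest earlier results are those of Brown (1988) and Yu (1989), who showed that best invariant estimators of a continuous distribution function can be inadmissible under Cramér–von Mises losses. Our use of a fixed cut point in Prop. 3.2 follows Brown's idea. Read (1972) obtained improvements for sample sizes above a threshold that depends on the distribution. We know of no earlier result in this line that combines domination over all continuous distributions with a smaller order of risk. Prop. 3.1 uses the stepwise Bayes method (Meeden et al., 1985) and the Bayesian bootstrap (Rubin, 1981), followed by a passage to continuous distributions.

**Shrinkage and tail estimation.** We use a variant of the James–Stein estimator (James and Stein, 1961), analyzed with a Stein kernel as in Fathi et al. (2022) and applied blockwise as in Cavalier and Tsybakov (2001). Bickel (1983) studied doing well at one point under a worst-case constraint for a normal mean. Our first lower bound is a constrained risk argument in the manner of Brown and Low (1996). The tail classes and the scale $n^{2\beta/(2\beta+1)}$ come from tail index estimation (Hall and Welsh, 1984), and the extrapolation of quantiles follows Weissman (1978).

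## 3. Uniform Improvement of AURC Estimators

### 3.1. Problem Setting

Fix a classifier and a CSF. Each example gives a score $S\in[0,1]$ and a loss $\ell$. Throughout, the distribution function $G$ of $S$ is continuous. With $\bar G=1-G$ and $\Lambda=-\ln\bar G$,
$$\mathrm{AURC}=\mathbb E[\Lambda(S)\ell].$$
Sort an i.i.d. sample so that $S_1>\dots>S_n$. The true weights, the harmonic weights and the plug-in estimator are
$$\alpha_k=\Lambda(S_k),\qquad \hat\alpha_k=\sum_{j=k}^n\frac1j,\qquad \hat A=\frac1n\sum_{k=1}^n\hat\alpha_k\ell_k .$$
Since $\Lambda(S)$ is standard exponential, Rényi's representation of order statistics gives
$$W_k:=\alpha_k-\hat\alpha_k=\sum_{j=k}^n\frac{E_j-1}{j},\tag{1}$$
where the $E_j$ are independent standard exponentials. Given $S_{k+1},\dots,S_n$, the top $k$ scores are a sorted i.i.d. sample from $G$ conditioned on $S>S_{k+1}$.

A *weight estimator* $\tilde\alpha\in\mathbb R^n$ is any measurable function of the scores. We evaluate it by the criterion of Zhou et al. (2025a),
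$$\mathrm{MSE}_G(\tilde\alpha)=\tfrac1n\mathbb E\|\tilde\alpha-\alpha\|^2 .$$
Here $\frac1n\|\tilde\alpha-\alpha\|^2$ is the largest squared error that the estimated weights can cause in $\frac1n\sum\alpha_k\ell_k$, over loss vectors with $\frac1n\sum\ell_k^2\le1$. By (1), $\mathrm{MSE}_G(\hat\alpha)=H_n/n$ for every $G$, where $H_n$ is the $n$th harmonic number.

We call $\tilde\alpha$ **safe** if $\mathrm{MSE}_G(\tilde\alpha)\le H_n/n$ for every continuous $G$. For a correction $\delta$, write
$$\Delta_G(\delta)=\mathbb E\big[\|\delta\|^2-2\langle\delta,W\rangle\big]=n\,\mathrm{MSE}_G(\hat\alpha+\delta)-H_n .$$
This is convex in $\delta$ and additive over disjoint sets of ranks.

### 3.2. Admissibility of the Plug-in Estimator

Fix a Borel set of possible loss values, such as $\{0,1\}$ or $[0,\infty)$. Let $\mathcal P$ consist of all laws of $(S,\ell)$ with losses in this set, continuous $G$ and $\mathbb E\ell^2<\infty$.

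**Proposition 3.1 (Admissibility of $\hat A$).** *Let $n\ge1$. If an estimator $\tilde A$ of the AURC has MSE at most that of $\hat A$ under every $P\in\mathcal P$, then $\tilde A=\hat A$ almost surely under every $P\in\mathcal P$.*

*Proof.* Suppose first that the scores lie in $n$ disjoint intervals, numbered from the top. Interval $j$ has probability $q_j$, sample count $\nu_j$ and constant loss $c_j$. Let $Q_j$ and $M_j$ be the partial sums of $q$ and $\nu$. The AURC and the plug-in estimator equal
$$A(q)=\sum_jc_j[F(Q_j)-F(Q_{j-1})],\qquad \hat A(\nu)=\sum_jc_j[F_n(M_j)-F_n(M_{j-1})],$$
where $F(t)=t-t\ln t$ and $F_n(M)=\frac Mn(1+H_n-H_M)$. If $Q\sim\mathrm{Beta}(M,n-M)$, then $\mathbb EF(Q)=F_n(M)$, including the degenerate cases $M=0,n$. Hence
$$\hat A(\nu)=\mathbb E_{q\sim\mathrm{Dirichlet}(\nu)}A(q),\tag{2}$$
where $q_j=0$ whenever $\nu_j=0$.

We claim that if real functions $u,v$ of the counts satisfy $v\ge u^2$ and
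$$\mathbb E_q\big[v(\nu)+2u(\nu)(\hat A(\nu)-A(q))\big]\le0\quad\text{for all }q,\tag{3}$$
then $v=0$. Otherwise, choose a minimal set $J$ among the supports of the vectors $\nu$ with $v(\nu)>0$. For $q$ supported on $J$, only vectors with support exactly $J$ contribute to (3). Integrate over this face of the simplex against $\prod_{j\in J}q_j^{-1}\,dq$. Every term is integrable, and the terms containing $u$ vanish by (2). What remains is positive, a contradiction.

Now fix $P\in\mathcal P$ and put $\zeta=\tilde A-\hat A\in L^2(P^n)$. For a sample $w=(w_1,\dots,w_n)$, let $C_i^t$ be the dyadic square of side $2^{-t}$ containing the score–loss pair $w_i$. For $P^n$-almost every $w$, these squares have positive probability and have disjoint score intervals for large $t$. By martingale convergence, we may also assume that
$$\mathbb E[\zeta^2\mid C_1^t\times\dots\times C_n^t]\to\zeta(w)^2 .$$

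Fix such a $w$. Every mixture of the laws $P(\cdot\mid C_i^t)$ belongs to $\mathcal P$. Under the mixture with weights $q$, the AURC and $\hat A$ are within $2^{-t}$ of $A(q)$ and $\hat A(\nu)$, where the $c_j$ are the losses in $w$. The hypothesis says that
$$\mathbb E_q[\zeta^2+2\zeta(\hat A-\mathrm{AURC})]\le0,$$
so $\mathbb E_q\zeta^2$ is bounded uniformly in $t$ and $q$.

The functions $u_t=\mathbb E[\zeta\mid\nu]$ and $v_t=\mathbb E[\zeta^2\mid\nu]$ do not depend on $q$. Taking $q$ uniform shows that they are bounded. Every subsequential limit satisfies (3), so $v_t\to0$. Finally,
$$\mathbb E[\zeta^2\mid C_1^t\times\dots\times C_n^t]\le n!\,v_t(1,\dots,1),$$
and therefore $\zeta(w)=0$. ∎

### 3.3. Inadmissibility of the Weight Estimator

A spacing that contains a fixed point tends to be longer than a typical spacing. The following correction uses this effect. For $1\le k<n$, let
$$b_k=\mathbf e_k-\Big(1+\frac1{n-k}\Big)\mathbf e_{k+1},$$
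where the $\mathbf e_k$ are the coordinate vectors, and let $b_0=b_n=0$. With $K_z=\#\{i:S_i>z\}$, define
$$\delta^z=\frac{b_{K_z}}{5n},\qquad \delta^{\rm gap}=\int_0^1\delta^z\,dz=\frac1{5n}\sum_{k<n}(S_k-S_{k+1})b_k .$$

**Proposition 3.2 (Inadmissibility of $\hat\alpha$).** *For every $n\ge2$ and every continuous $G$,*
$$\Delta_G(\delta^z)\le-\frac{\Pr(0<K_z<n)}{5n^2},\qquad \Delta_G(\delta^{\rm gap})\le-\frac{\mathbb E[S_1-S_n]}{5n^2}<0 .$$

*Proof.* We may assume $t=\Lambda(z)\in(0,\infty)$. Condition on $K_z=k$ with $0<k<n$, and put $r=n-k$. Then $\alpha_k$ has mean $t+1/k$. The weight $\alpha_{k+1}$ is the maximum of $r$ exponentials conditioned to lie in $[0,t]$. Each is stochastically smaller than a uniform variable on $[0,t]$, so $\alpha_{k+1}$ has mean at most $tr/(r+1)$. Since $\hat\alpha_k=\hat\alpha_{k+1}+1/k$,
$$\mathbb E[\langle b_k,W\rangle\mid K_z=k]\ge\hat\alpha_{k+1}/r\ge1/n .$$
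Together with $\|b_k\|^2\le5$, this proves the first bound. The second follows by convexity and integration over $z$. ∎

This gain is small. Its role below is to absorb error terms, which turns approximate domination into exact domination.

### 3.4. Shrinkage on a Block of Ranks

From now on, let
$$L=\ln n,\qquad \eta=L^{-1/8},\qquad p=\sqrt L,\qquad m_0=\lceil e^{L^{3/4}}\rceil,\qquad R=m_0^{1/20}.$$
In the constructions, $n$ exceeds a sufficiently large absolute constant. The symbol $\varepsilon_n$ denotes a quantity that depends only on $n$ and is $O(n^{-a})$ for every $a$. It may change between lines, as may the positive constants $c$ and $C$.

Consider a sample of size $N\le n$, with $W$ defined by (1) for this size. Let $I=\{m+1,\dots,N\}$, where $m\ge m_0$ and $d:=\ln(N/m)\ge L^{3/4}$. For arbitrary fixed thresholds $z_k$, define vectors in $\mathbb R^I$ by
$$D_k=\frac{\#\{i:S_i>z_k\}}k-1,\qquad \theta_k=\frac{N\bar G(z_k)}k-1,\qquad V=\theta+W_I .$$
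The observable $D$ turns out to be close to $V$, which is the unknown weight error shifted by the error of the thresholds. Set
$$r_0=(1+\eta)\sqrt d,\qquad \lambda(r)=\min\{1,(r_0/r)^p\},$$
$$\hat\lambda=\lambda(\|D\|)\,\mathbb I[\|D\|\le R],\qquad \lambda^*=\lambda(\|V\|).$$
Let $\Pi$ be either the identity on $\mathbb R^I$ or the orthogonal projection onto vectors with sum zero.

**Proposition 3.3 (Block shrinkage).** *The following hold for every continuous $G$ and all thresholds.*

*(a) On an event $\Omega$ with $\Pr(\Omega^c)\le\varepsilon_n$,*
$$\|D-V\|\le R^{-4}\sqrt{1+\|\theta\|},\qquad \hat\lambda\le(1+1/R)\lambda^*+\varepsilon_n .$$

*(b)* $\ \mathbb E\big[\|\hat\lambda\Pi D\|^2-2\langle\hat\lambda\Pi D,W_I\rangle\big]\le-(1-3\eta)\,d\,\mathbb E\lambda^*+\varepsilon_n$.

*(c)* $\ m\,\mathbb E[\lambda^*W_{m+1}^2]\le20L^{1/4}\,\mathbb E\lambda^*+\varepsilon_n$.

*Proof.* Define the positive semidefinite matrix
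$$\tau_{kl}=\sum_{j=\max(k,l)}^NE_j/j^2,\qquad k,l\in I.$$
Prop. A.1 supplies an event $\Omega$ on which the first bound in (a) holds and
$$\|W_I\|\le L^2,\qquad \tau_{kk}\le2/k,\qquad \|\tau\|_{\rm op}\le8,\qquad \operatorname{tr}\tau\ge d-3 .$$
Note that $r\lambda(r)\le r_0$, $r|\lambda'(r)|\le p\lambda(r)$ and $|\lambda'|\le L^{1/8}\lambda$. All integrands below therefore have second moments bounded by a polynomial in $n$, uniformly in $\theta$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $\varepsilon_n$ to their expectations.

On $\Omega$ we claim that
$$\max\big\{|\hat\lambda-\lambda^*|,\ \|\hat\lambda D-\lambda^*V\|\big\}\le\lambda^*/R+\varepsilon_n .\tag{4}$$
If $\|\theta\|\le R/2$, then $\|D-V\|\le R^{-3}$ and $\|D\|\le R$. As $\ln\lambda$ is $L^{1/8}$-Lipschitz, $|\hat\lambda-\lambda^*|\le2L^{1/8}R^{-3}\lambda^*$, and (4) follows. If $\|\theta\|>R/2$, then both $\|D\|$ and $\|V\|$ exceed $R/4$. The left side of (4) is then at most $2r_0(4r_0/R)^{p-1}\le e^{-cL^{5/4}}$. This proves (4) and (a).

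A standard exponential $E$ satisfies $\mathbb E[(E-1)f(E)]=\mathbb E[Ef'(E)]$. Applying this to each term of (1) gives
$$\mathbb E[W_kf(W_I)]=\mathbb E\sum_{l\in I}\tau_{kl}\,\partial_lf(W_I)\tag{5}$$
for locally Lipschitz $f$ whose gradient has polynomial growth. Consequently,
$$\mathbb E\langle\lambda^*\Pi V,W_I\rangle=\mathbb E\Big[\lambda^*\operatorname{tr}(\Pi\tau)+\lambda'(\|V\|)\frac{\langle\Pi V,\tau V\rangle}{\|V\|}\Big]\ge(d-9p)\,\mathbb E\lambda^*-\varepsilon_n .$$
Also $\|\lambda^*\Pi V\|^2\le r_0^2\lambda^*$. By (4), replacing $\hat\lambda D$ with $\lambda^*V$ changes the left side of (b) by at most $\mathbb E\lambda^*+\varepsilon_n$. Since $r_0^2-2d+18p+1\le-(1-3\eta)d$, we obtain (b).

For (c), apply (5) with $k=m+1$ and $f=\lambda^*W_{m+1}$. On $\Omega$,
$$|(\tau V)_{m+1}|\le\big(\tau_{m+1,m+1}\langle V,\tau V\rangle\big)^{1/2}\le4\|V\|/\sqrt m .$$
Hence
$$m\,\mathbb E[\lambda^*W_{m+1}^2]\le2\,\mathbb E\lambda^*+4L^{1/8}\,\mathbb E\big[\lambda^*\sqrt m\,|W_{m+1}|\big]+\varepsilon_n .$$
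The inequality $4L^{1/8}y\le y^2/2+8L^{1/4}$ completes the proof. ∎

### 3.5. The Optimal Rate at a Prescribed Distribution

Suppose a guess $G_0$ of the score distribution is available. The next result gives the exact benefit that a safe estimator can obtain when the guess is correct.

**Proposition 3.4 (Optimal rate of safe estimators).** *For every continuous $G_0$,*
$$\frac1n\,e^{-\sqrt{eH_n}-\sqrt e}\ \le\ \inf_{\tilde\alpha\ \mathrm{safe}}\mathrm{MSE}_{G_0}(\tilde\alpha)\ \le\ \frac1n\,e^{-\sqrt{e\ln n}+O((\ln n)^{3/8})}.$$
*The lower bound holds for every $n\ge2$, and the implied constant is absolute.*

*Proof.* Write $\Lambda_0=-\ln\bar G_0$.

**Lower bound.** Put $M=\sqrt e\,(\sqrt{H_n}+1)$. Let $G_1$ have the following density with respect to $G_0$: it equals $1$ on $\{\Lambda_0\le L\}$, equals $e^M$ on $\{\Lambda_0>L+M\}$, and vanishes in between. On the upper set, the weight function of $G_1$ is $\Lambda_1=\Lambda_0-M$.

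Let $\mathcal E$ be the event that one score lies in the upper set and the others lie in the lower set. Under $G_1$ it has probability $(1-1/n)^{n-1}\ge1/e$. On $\mathcal E$, the likelihood ratio of the sample is $e^M$. For safe $\tilde\alpha$, the triangle inequality in $L^2(G_1^n)$ gives
$$\frac M{\sqrt e}\le\big\|(\tilde\alpha_1-\Lambda_1(S_1))\mathbb I_{\mathcal E}\big\|+\big\|(\tilde\alpha_1-\Lambda_0(S_1))\mathbb I_{\mathcal E}\big\|\le\sqrt{H_n}+\sqrt{e^Mn\,\mathrm{MSE}_{G_0}(\tilde\alpha)} .$$
Thus $n\,\mathrm{MSE}_{G_0}(\tilde\alpha)\ge e^{-M}$.

**Construction.** Shrinkage on the lower ranks earns a gain, which we spend on trusting $G_0$ at the top ranks. Use Section 3.4 with $N=n$, $m=m_0$, $\Pi$ the identity, and thresholds satisfying $\bar G_0(z_k)=k/n$. For $k\le m$, put
$$U_k=\Lambda_0(S_k)-\hat\alpha_k,\qquad x_k=(\Lambda_0(S_k)-H_n)\,\mathbb I[\Lambda_0(S_k)-H_n\ge1].$$
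With $B=\sqrt{(1-60\eta)eL}$, define the event
$$\mathcal T=\Big\{\sum_{k\le m}x_k\le B,\ \ \|U-x\|\le3\eta\sqrt L\Big\},$$
which fails if some $x_k$ is infinite. Let $\delta$ equal $\hat\lambda D$ on $I$ and $\hat\lambda\,\mathbb I_{\mathcal T}U$ on the top $m$ ranks. Always $\|\delta\|\le5\sqrt L$. With $z$ a median of $G_0$, the estimator is
$$\tilde\alpha=\hat\alpha+(1-1/n)\,\delta+\delta^z/n .$$

**Approximate safety.** Fix any $G$ and write $W'=(W_k)_{k\le m}$. By convexity, the top ranks contribute at most $\mathbb E[\hat\lambda\,\mathbb I_{\mathcal T}\|U-W'\|^2]$ to $\Delta_G(\delta)$. On $\mathcal T$,
$$\|U-W'\|^2\le(1+\eta)\|x\|^2+\frac4\eta\big(9\eta^2L+\|W'\|^2\big).$$
Condition on $\mathcal F=\sigma(S_{m+1},\dots,S_n)$, which determines $\lambda^*$. The $x_k$ are then a rearrangement of i.i.d. variables with values in $\{0\}\cup[1,\infty]$. Prop. A.3 and (1) give
$$\mathbb E[\mathbb I_{\mathcal T}\|x\|^2\mid\mathcal F]\le(1+\eta)B^2/e,\qquad \mathbb E[\|W'\|^2\mid\mathcal F]=H_m+mW_{m+1}^2 .$$
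We have $H_m\le2\eta^2L$ and $20L^{1/4}\le\eta^2L$. By Prop. 3.3(a) and (c), the top ranks therefore contribute at most
$$(1+1/R)\big[(1+\eta)^2(1-60\eta)+48\eta\big]L\,\mathbb E\lambda^*+\varepsilon_n\le(1-9\eta)L\,\mathbb E\lambda^*+\varepsilon_n .$$
Since $d\ge(1-2\eta^2)L$, Prop. 3.3(b) bounds the contribution of $I$ by $-(1-4\eta)L\,\mathbb E\lambda^*+\varepsilon_n$. Hence $\Delta_G(\delta)\le\varepsilon_n$.

**Exact safety.** Let $\rho=\min\{G(z),\bar G(z)\}$, so that $\Pr(0<K_z<n)\ge\rho$. By convexity and Prop. 3.2, it suffices to show that $\Delta_G(\delta)\le\rho/(5n^3)$. For $\rho\ge1/n$ this has just been proved.

Suppose $\rho<1/n$. If $K_z>3n/4$, then $D_k\ge1/5$ for $n/2<k\le5n/8$. If $K_z<n/4$, then $D_k\le-1/3$ for $3n/8\le k<n/2$. In both cases $\|D\|>R$ and $\delta=0$. Thus $\Pr(\delta\ne0)\le2^n\rho^{n/4}$, and Cauchy–Schwarz gives
$$\Delta_G(\delta)\le CL\,2^{n/2}\rho^{n/8}\le\rho/(5n^3).$$

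**The MSE at $G_0$.** Now $\theta=0$ and $U=W'$. We first bound $\Pr(\mathcal T^c)$. The sum $\sum x_k$ is at most $\sum_{i\le n}(\alpha_i-L)_+$, whose moment generating function at $t\in(0,1)$ is at most $e^{1/(1-t)}$. Taking $t=1-B^{-1/2}$ gives
$$\Pr\Big(\sum x_k>B\Big)\le e^{-B+2\sqrt B}.$$

Let $k_0=\lceil\sqrt L\rceil$. The number of true weights above $L-\ln L$ is $\mathrm{Bin}(n,L/n)$, so $\alpha_{k_0}\ge L-\ln L$ except with probability $e^{-cL}$. In that case $|W_k-x_k|\le C\ln L$ for all $k\le k_0$. These coordinates of $U-x$ then have norm $o(\eta\sqrt L)$.

For $k_0<k\le m$ we have $|W_k-x_k|\le|W_k|$. The vector of these $W_k$ has second moment at most $H_m\le2\eta^2L$. By Prop. A.2, its norm exceeds $(1+\sqrt2)\eta\sqrt L$ with probability at most $e^{-cL^{5/8}}$. Similarly, $\mathbb E\|W_I\|^2\le d$ implies
$$\Pr\big(\|W_I\|>(1+\eta/2)\sqrt d\big)\le e^{-c\eta^2d}.\tag{6}$$

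Therefore $\Omega$, $\mathcal T$ and $\{\hat\lambda=1\}$ all hold except with probability $2e^{-B+2\sqrt B}$. When they hold,
$$\|\delta-W\|^2=\|D-W_I\|^2\le R^{-8}.$$
Otherwise, use $\|\delta\|\le5\sqrt L$ and the bound $\mathbb E[\|W\|^2;\|W\|>L]\le Ce^{-cL}$, which follows from Prop. A.2 with $k_0=1$. By convexity,
$$n\,\mathrm{MSE}_{G_0}(\tilde\alpha)\le R^{-8}+CL^2e^{-B+2\sqrt B}+Ce^{-cL}+H_n/n .$$
Since $B=\sqrt{eL}-O(L^{3/8})$, the upper bound follows. ∎

### 3.6. The Optimal Constant for Power Tails

A guess need not be supplied, because the lower scores can provide one for the higher scores. For $\beta>0$, let $\mathcal H_\beta$ contain the continuous $G$ such that, for some $\kappa,\gamma>0$,
$$\bar G(s)=\kappa(1-s)^\gamma\big\{1+O((1-s)^{\beta\gamma})\big\}\qquad(s\uparrow1).$$
A Lipschitz density that is positive at $1$ gives $\beta=1$. The $\mathrm{Beta}(a,b)$ distribution belongs to $\mathcal H_{1/b}$.

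**Proposition 3.5 (Optimal adaptive improvement).** *There is a sequence of weight estimators with $\mathrm{MSE}_G(\tilde\alpha)<H_n/n$ for all $n\ge2$ and all continuous $G$, such that for every $\beta>0$ and every $G\in\mathcal H_\beta$,*
$$\limsup_{n\to\infty}\frac{\mathrm{MSE}_G(\tilde\alpha)}{\mathrm{MSE}_G(\hat\alpha)}\le\frac1{2\beta+1}.$$
*For every sequence of safe estimators and every $\beta>0$, the supremum of the left side over $G\in\mathcal H_\beta$ is at least $1/(2\beta+1)$.*

*Proof.* **Construction.** For small $n$, use $\hat\alpha+\delta^{\rm gap}$. For large $n$, take the blocks with $m=m_0^{j-1}$ and $N=m_0^j$, for all $j\ge2$ such that $2N+2\le n$. Each has $d=\ln m_0$. On a block, use the thresholds
$$z_k=1-(1-S_{N+1})(k/N)^{\hat\sigma},\qquad \hat\sigma=\log_2\frac{1-S_{2N+2}}{1-S_{N+1}},$$
and let $\Pi$ be the projection onto sum zero. Put $\chi=\mathbb I[S_{\lceil n/2\rceil}-S_n\ge1/n]$. Let $\delta$ equal $\chi\hat\lambda\Pi D$ on each block and zero elsewhere. The estimator is
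$$\tilde\alpha=\hat\alpha+(1-1/n)\,\delta+\delta^{\rm gap}/n .$$

**Safety.** For one block, condition on $S_{N+1},\dots,S_n$. This fixes $\chi$ and the thresholds. The top $N$ scores form a sample from the conditioned distribution, and their weight errors within that sample are $W_k-W_{N+1}$. The shift $W_{N+1}$ has no effect, because the correction sums to zero. Applying Prop. 3.3(b) conditionally and summing over blocks gives
$$\Delta_G(\delta)\le-(1-3\eta)\,d\sum_{\rm blocks}\mathbb E[\chi\lambda^*]+\varepsilon_n\Pr(\chi=1).\tag{7}$$
By Markov's inequality, $\Pr(\chi=1)\le n\,\mathbb E[S_1-S_n]$. Convexity and Prop. 3.2 now yield
$$n\,\mathrm{MSE}_G(\tilde\alpha)-H_n\le\Big(n\varepsilon_n-\frac1{5n^3}\Big)\mathbb E[S_1-S_n]<0 .$$

**The gain.** Fix $G\in\mathcal H_\beta$, on which constants may now depend. Consider a block with $N\le n^{2\beta/(2\beta+1)}$, that is, $(N/n)^\beta\le N^{-1/2}$. By Chebyshev's inequality, with probability at least $1-2L^{-1/5}$ both $|W_{N+1}|$ and $|W_{2N+2}|$ are at most $L^{1/10}N^{-1/2}$. On this event $\bar G(S_{2N+2})=O(N/n)$, so
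$$\Lambda(s)=-\gamma\ln(1-s)-\ln\kappa+O(N^{-1/2})\qquad\text{for }S_{2N+2}\le s<1 .$$
Since $\hat\alpha_{N+1}-\hat\alpha_{2N+2}=\ln2+O(1/N)$, it follows that $\gamma\hat\sigma=1+O(L^{1/10}N^{-1/2})$. Hence
$$\ln(1+\theta_k)=\ln\frac Nk-\Lambda(z_k)+\Lambda(S_{N+1})=O\Big(\frac{L^{1/10}}{\sqrt N}\Big(1+\ln\frac Nk\Big)\Big).$$
As $\sum_{k\le N}(1+\ln(N/k))^2\le5N$, we obtain $\|\theta\|=O(L^{1/10})=o(\eta\sqrt d)$.

By (6), applied to the conditional sample, $\lambda^*=1$ with probability $1-o(1)$, uniformly over these blocks. Continuity of $G$ gives $\Pr(\chi=1)\to1$. The number of such blocks is $(\frac{2\beta}{2\beta+1}-o(1))L/d$. So (7) gives $\Delta_G(\delta)\le-(\frac{2\beta}{2\beta+1}-o(1))L$, which proves the upper bound.

**Lower bound.** Fix $h>0$ and put $w_j=\frac12e^{-\beta jh}$ for $j\ge0$. Draw independent $\vartheta_j$ with density $w_j^{-1}\cos^2(\pi\vartheta/(2w_j))$ on $[-w_j,w_j]$. This density has Fisher information $\pi^2/w_j^2$. Let $Y=-\ln(1-S)$ have hazard rate $1+\vartheta_j$ on the cell $[jh,(j+1)h)$. Every resulting $G$ belongs to $\mathcal H_\beta$, with $\gamma=1$.

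The likelihood factorizes over cells, so the $\vartheta_j$ are independent under the posterior. Let $\hat\vartheta_j$ be their posterior means, and let $n_j$ count the observations with $Y\ge jh$. The true weight of each observation beyond cell $j$ contains the summand $h\vartheta_j$. Every weight estimator therefore satisfies
$$\mathbb E_\vartheta\big[n\,\mathrm{MSE}_G(\tilde\alpha)\big]\ge h^2\sum_j\mathbb E\big[n_{j+1}(\hat\vartheta_j-\vartheta_j)^2\big].\tag{8}$$

The count $n_j$ is independent of $\vartheta_j$. Given $n_j=\nu\ge1$, the data in cell $j$ are $\nu$ exponentials of rate $1+\vartheta_j$, censored at $h$. Each has Fisher information
$$\frac{1-e^{-h(1+\vartheta_j)}}{(1+\vartheta_j)^2}\le\frac h{1-w_j}.$$
Write $n_{j+1}$ as the sum of the $\nu$ censoring indicators. Each equals one with probability at least $e^{-2h}$. On that event, $\hat\vartheta_j$ is a function of the other $\nu-1$ observations.

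The van Trees inequality (Gill and Levit, 1995) bounds the Bayes MSE below by the reciprocal of the sum of the expected sample information and the prior information. Given $n_j=\nu$, the $j$th term on the right of (8) is thus at least
$$\frac{he^{-2h}}{(1-w_j)^{-1}+\pi^2/(h\nu w_j^2)} .$$
Given $\vartheta$, the count $n_j$ is binomial with mean at least $c_{h,\beta}\,ne^{-jh}$. Uniformly over $\sqrt L\le jh\le L/(2\beta+1)-\sqrt L$, we therefore have $w_j\to0$ and $n_jw_j^2\to\infty$ in probability. Hence (8) is at least $(e^{-2h}-o(1))L/(2\beta+1)$.

For safe estimators, the MSE ratio is at most one. By the reverse Fatou lemma, its limit superior has prior mean at least $e^{-2h}/(2\beta+1)$. Letting $h\downarrow0$ finishes the proof. ∎

## 4. Conclusion and Future Work

The harmonic weights give an admissible estimator of the AURC, so no change of weights improves the AURC estimate on every distribution. As estimators of the population weights, they can be improved on every distribution at once. The largest gain at a prescribed distribution is a factor $\exp((1+o(1))\sqrt{e\ln n})$, and the largest gain guaranteed throughout $\mathcal H_\beta$ is a factor $2\beta+1$.

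Props. 3.1 and 3.2 and the lower bound of Prop. 3.4 are finite sample results. The large gains are asymptotic. Our proofs of them require sample sizes far beyond practical batches, and we report no experiments. Finding the best safe weights at moderate $n$, and measuring their effect on fine-tuning, remain open.

## References

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 107.

Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.*, 16.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24.

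Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 10.

Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.*, 50.

Franc, V., Prusa, D., and Voracek, V. (2023). Optimal strategies for reject option classifiers. *JMLR*, 24.

Geifman, Y., Uziel, G., and El-Yaniv, R. (2019). Bias-reduced uncertainty estimation for deep neural classifiers. *ICLR*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1.

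Meeden, G., Ghosh, M., and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.*, 13.

Read, R. R. (1972). The asymptotic inadmissibility of the sample distribution function. *Ann. Math. Statist.*, 43.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.*, 9.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *JASA*, 73.

Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E., and Wager, S. (2021). Evaluating treatment prioritization rules via rank-weighted average treatment effects. arXiv:2111.07966.

Yu, Q. (1989). Inadmissibility of the empirical distribution function in continuous invariant problems. *Ann. Statist.*, 17.

Zhou, H., Van Landeghem, J., Popordanoska, T., and Blaschko, M. B. (2025a). A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. *ICML*. arXiv:2410.15361.

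Zhou, H., Gruber, S. G., Popordanoska, T., and Blaschko, M. B. (2025b). Revisiting reweighted risk for calibration: AURC, focal and inverse focal loss. arXiv:2505.23463.

## A. Appendix

### A.1. Additional Proofs

**Proposition A.1 (Linearization).** *In the setting of Section 3.4, with probability at least $1-\varepsilon_n$,*
$$\|D-V\|\le R^{-4}\sqrt{1+\|\theta\|},\qquad \|W_I\|\le L^2,$$
$$\tau_{kk}\le2/k\ \ (k\in I),\qquad \|\tau\|_{\rm op}\le8,\qquad \operatorname{tr}\tau\ge d-3 .$$

*Proof.* For $y\in[0,N]$, let $Z(y)=\#\{i:N\bar G(S_i)\le y\}-y$. Its increments are centered binomials with variance at most the length of the interval. Apply Bernstein's inequality at all pairs of integer points, and extend by monotonicity of the count. Except with probability $\varepsilon_n$,
$$|Z(y)-Z(y')|\le L\sqrt{|y-y'|}+2L^2\qquad\text{for all }y,y'\in[0,N].$$

Put $y_k=N\bar G(S_k)$. Then $Z(y_k)=k-y_k$ and $Z(0)=0$, so $|y_k-k|\le2L\sqrt k$ for $k\in I$. Since $\hat\alpha_k=\ln(N/k)+O(1/k)$,
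$$W_k=-\ln(y_k/k)+O(1/k)=Z(y_k)/k+O(L^2/k).$$
In particular $|W_k|\le3L/\sqrt k$, and so $\|W_I\|^2\le9L^3\le L^4$.

Almost surely, $D_k=\theta_k+Z(k+k\theta_k)/k$. The increment bound thus gives
$$(D_k-V_k)^2\le C\big(L^2|\theta_k|/k+L^3k^{-3/2}\big).$$
Summing over $k$ and using Cauchy–Schwarz,
$$\|D-V\|^2\le CL^3m^{-1/2}(1+\|\theta\|)\le R^{-8}(1+\|\theta\|).$$

Bernstein's inequality for weighted sums of exponentials gives
$$\Pr\big(|\tau_{kk}-\mathbb E\tau_{kk}|>Lk^{-3/2}\big)\le2e^{-c\min\{L^2,\,L\sqrt k\}}.$$
Moreover $\mathbb E\tau_{kk}\le1/(k-1)$ and
$$\mathbb E\operatorname{tr}\tau=\mathbb E\|W_I\|^2=\sum_{j\in I}(j-m)/j^2\in[d-2,d].$$
A union bound gives the claims on $\tau_{kk}$ and $\operatorname{tr}\tau$. On this event $0\le\tau_{kl}\le2/\max(k,l)$. Since $\sum_{l\ge1}l^{-1/2}/\max(k,l)\le4k^{-1/2}$, Schur's test gives $\|\tau\|_{\rm op}\le8$. ∎

**Proposition A.2 (Concentration of the weight errors).** *For $J\subseteq\{k_0,\dots,n\}$ and $t>0$,*
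$$\Pr\Big(\|W_J\|\ge\sqrt{\mathbb E\|W_J\|^2}+t\Big)\le e^{-c\min\{t^2,\,t\sqrt{k_0}\}}.$$

*Proof.* We use Talagrand's concentration inequality in the form given by Bobkov and Ledoux (1997). If $F$ is a Lipschitz function of independent standard exponentials with $\|\nabla F\|_2\le a$ and $\|\nabla F\|_\infty\le b$, then
$$\Pr(F\ge\mathbb EF+t)\le e^{-c\min\{t^2/a^2,\,t/b\}}$$
for an absolute constant $c$.

Take $F=\|W_J\|$ and $u=W_J/\|W_J\|$. By (1),
$$\frac{\partial F}{\partial E_j}=\frac1j\sum_{k\in J,\,k\le j}u_k .$$
Hardy's inequality gives $a=2$. The derivative vanishes for $j<k_0$ and is at most $j^{-1/2}$ in absolute value otherwise, so we may take $b=k_0^{-1/2}$. ∎

The last proposition supplies the constant $e$ in the upper bound of Prop. 3.4.

**Proposition A.3 (Squares under a bound on the sum).** *Let $x_1,\dots,x_m$ be i.i.d. with values in $\{0\}\cup[1,\infty]$. Let $B>0$ and $J=\lfloor B\rfloor<m$. Then*
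$$\mathbb E\Big[\sum_ix_i^2\,;\ \sum_ix_i\le B\Big]\le\Big(\frac m{m-J}\Big)^J\frac{B^2}e .$$

*Proof.* Consider a Poisson process of finite intensity on $(0,\infty]$. Let $\Sigma$ be the sum of its points and $Q$ the sum of their squares. We first show that
$$\mathbb E[Q;\Sigma\le B]\le B^2/e.\tag{9}$$
Deleting the points above $B$ cannot decrease the left side, so we assume there are none.

Suppose that $B$ and all points are integers, and use induction on $B$. The case $B=0$ is trivial. Write $F(\mu)$ for the left side of (9), where $\mu=(\mu_1,\dots,\mu_B)$ lists the intensities. The function $F$ is smooth and tends to zero as $\sum\mu_x\to\infty$, so it attains its maximum. At a maximizer, every $x$ with $\mu_x>0$ satisfies
$$0=\frac{\partial F}{\partial\mu_x}=\mathbb E[Q+x^2;\Sigma\le B-x]-F .$$
By the induction hypothesis, $F\le(B-x)^2/e+x^2$.

If $F>B^2/e$, this forces $x>2B/(e+1)>B/2$ for every such $x$. The event $\Sigma\le B$ then allows at most one point. With $s=\sum\mu_x$, we get $F\le B^2se^{-s}\le B^2/e$, a contradiction. For general points, round down to multiples of $B/M$, apply the integer case, and let $M\to\infty$ using Fatou's lemma. This proves (9).

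Finally, let $q=\Pr(x_1\ne0)$. The event $\sum x_i\le B$ allows at most $J$ nonzero values. For $j\le J$,
$$\binom mjq^j(1-q)^{m-j}\le\Big(\frac m{m-J}\Big)^J\Pr\big(\mathrm{Poisson}((m-J)q)=j\big).$$
Given their number, the nonzero values are i.i.d., as are the points of a Poisson process. The claim therefore follows from (9). ∎
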